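# Which Summands Should Be Integrated Out? Optimal Conditional Monte Carlo for Tails of I.I.D. Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional Monte Carlo estimator for the tail of a sum simulates some summands and integrates out the others, and the choice of summands may depend on the sample. For i.i.d. continuous summands we determine the best such choice. The resulting estimator is the isotonic regression of the Asmussen–Kroese (AK) estimator, and it is minimal in the convex order. When one summand is integrated out, the second moment of the AK estimator is at most twice the optimal one, for every such distribution, threshold and number of terms. When $k$ summands are integrated out, the factor is $\binom{2k}{k}$. These constants are sharp. For Weibull tails we deduce the exact range of shapes in which some choice of $k$ summands gives bounded relative error.

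*Keywords:* Asmussen–Kroese estimator; Convex order; Isotonic regression; Rare event simulation; Weibull distribution

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a continuous c.d.f. $F$, and write $S_n$ for their sum and $M_n$ for their maximum. Asmussen (2017) compares several conditional Monte Carlo (CdMC) estimators of $z=\mathbb P(S_n>x)$, among them

$$Z_{\rm Cond}=\overline F(x-S_{n-1}),\qquad Z_{\rm AK}=n\,\overline F\big(M_{n-1}\vee(x-S_{n-1})\big).\tag{1.1}$$

The second is due to Asmussen & Kroese (2006). The two differ only in the rule that selects the summand to be integrated out: the last one, or the largest one. One could equally take the second largest, or select $X_i$ with probability proportional to $1/\overline F(X_i)$, or tailor a rule to $F$ and $x$.

The rule matters. For two standard normal summands, Table 4 of Asmussen (2017) lists variances of logarithmic order $\mathrm e^{-cx^2}$, with $c=1/3$ for $Z_{\rm Cond}$ and $c=3/8$ for $Z_{\rm AK}$. Bounded relative error would need $c=1/2$. For Weibull tails $\mathrm e^{-x^\beta}$, Theorem 6.1 there gives the efficiency of $Z_{\rm AK}$ only for $\beta<\log(3/2)/\log 2\approx0.585$. The AK rule was designed for sums with one big jump, so one might expect another rule to do much better for lighter tails.

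We ask which rule is best, and how much is lost by using the AK rule. The answers are as follows.

- The best estimator is the least squares projection of $Z_{\rm AK}$ on the symmetric increasing functions. It minimizes all convex losses at once (Theorem 2.1).
- The estimator $Z$ of any rule satisfies $\mathbb EZ_{\rm AK}^2\le2\,\mathbb EZ^2$. No tail assumption is needed, and 2 is the best constant valid for all $F,n,x$ (Theorem 3.1, Proposition 3.3).
- Both results extend to rules that integrate out $k$ summands, with $\binom{2k}k$ in place of 2. For Weibull tails, some such rule has bounded relative error if and only if
$$\beta\le\beta_{n,k}=\min_{k<j\le n}\frac{\log\big((j+k)/2\big)}{\log j}\tag{1.2}$$
(Theorem 4.1). In particular, no rule with $k=1$ gets past $0.585$.

The lower bounds concern the choice of summands only. They do not restrict control variates or importance sampling; for the latter, see e.g. Blanchet & Li (2011).

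The closest earlier work analyses individual estimators. Conditioning on order statistics goes back to Asmussen & Binswanger (1997). Hartinger & Kortschak (2009) and Asmussen & Kortschak (2012, 2015) obtain vanishing relative error and exact error rates for $Z_{\rm AK}$ with heavy tails. Asmussen *et al.* (2017) show that the estimators (1.1) miss logarithmic efficiency for light Weibull-like tails. We know of no earlier determination of the best rule. An analogous question for mixtures of importance samplers was treated by Veach & Guibas (1995).

The proofs borrow two ideas from combinatorics. Choosing a rule is a continuous load balancing problem, and in such problems one allocation is known to minimize all convex costs (Fujishige, 1980; Hajek, 1990; Delgosha & Anantharam, 2018). To identify this allocation we adapt the shifting technique of extremal set theory (Frankl, 1987).

### Conventions

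We write $\overline F=1-F$. "Increasing" means non-decreasing in each coordinate. The convex order $U\le_{\rm cx}V$ means $\mathbb E\phi(U)\le\mathbb E\phi(V)$ for all convex $\phi$; equivalently, the means agree and $\mathbb E(U-t)^+\le\mathbb E(V-t)^+$ for all $t$. As $x\to\infty$, bounded relative error means $\mathbb EZ^2=\mathrm O(z^2)$, and logarithmic efficiency means $\mathbb EZ^2=\mathrm O(z^{2-\epsilon})$ for all $\epsilon>0$. We write $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$.

## 2 The Optimal Rule

Let $X=(X_1,\dots,X_n)$. We estimate $z=\mathbb Eh(X)$, where throughout $h\ge0$ is Borel, symmetric and increasing, with $\mathbb Eh(X)^2<\infty$. The main case is $h=\mathbb I(S_n>x)$. Another, for finite variance, is the stop-loss payoff $(S_n-x)^+$ used for expected shortfall.

Fix $1\le k<n$ and put $d=n-k$, $N=\binom nk$ and $Y=(X_1,\dots,X_d)$. Let $J$ range over the $d$-subsets of $\{1,\dots,n\}$, and put $X_J=(X_j)_{j\in J}$. A *rule* is a family $w=(w_J)$ of Borel functions $w_J\ge0$ on $\mathbb R^n$ with $\sum_Jw_J=1$. It may depend on $F$ and $h$ in any way. One thinks of $w_J(X)$ as the probability of keeping $X_J$ and integrating out the rest. The estimator of the rule is

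$$Z_w=\sum_JZ_{w,J}(Y),\qquad Z_{w,J}(y)=\mathbb E\big[w_J(X)h(X)\,\big|\,X_J=y\big].\tag{2.1}$$

We regard $Z_w$ as an element of $L^2(F^{\otimes d})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $\psi$ square integrable or non-negative,

$$\langle Z_w,\psi\rangle=\mathbb E\Big[h(X)\sum_Jw_J(X)\psi(X_J)\Big].\tag{2.2}$$

Taking $\psi=1$ shows that $Z_w$ is unbiased.

Let $J_0=J_0(X)$ index the $d$ smallest summands. The *AK rule* is $w_J=\mathbb I(J=J_0)$. Its estimator is

$$Z_{\rm AK}(y)=N\,\overline F(\max y)^k\,q(y),\qquad q(y)=\mathbb E\big[h(y,X')\,\big|\,\min X'>\max y\big],\tag{2.3}$$

where $X'$ consists of $k$ i.i.d. draws from $F$. For $k=1$ and $h=\mathbb I(S_n>x)$ this agrees with (1.1), while the rule $w_{\{1,\dots,d\}}=1$ gives $Z_{\rm Cond}$.

Let $\mathcal K$ be the closed convex cone of elements of $L^2(F^{\otimes d})$ that have a symmetric increasing version, possibly with values $\pm\infty$. Let $Z_*$ be the projection of $Z_{\rm AK}$ on $\mathcal K$, that is, its isotonic regression. It is the unique element of $\mathcal K$ such that

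$$\langle Z_{\rm AK}-Z_*,\psi\rangle\le0\ \text{ for all }\psi\in\mathcal K,\qquad\langle Z_{\rm AK}-Z_*,Z_*\rangle=0.\tag{2.4}$$

**Theorem 2.1.** *There is a rule $w^*$ with $Z_{w^*}=Z_*$. Moreover $\mathbb E[Z_{\rm AK}\,|\,Z_*]=Z_*$, and every rule $w$ satisfies*

$$Z_*\le_{\rm cx}Z_w,\qquad\mathbb V{\rm ar}\,Z_w\ge\mathbb V{\rm ar}\,Z_*+\mathbb E(Z_w-Z_*)^2.$$

Since $F$ is continuous, the substitution $X_i=F^{-1}(U_i)$ preserves ranks, rules and the cone $\mathcal K$. In proofs we may therefore take $F$ uniform on $(0,1)$.

Let $\mathcal C$ be the set of all $Z_w$. The rules form a convex, weak\* compact subset of $(L^\infty)^N$, and by (2.2) the map $w\mapsto Z_w$ is continuous into the weak topology. So $\mathcal C$ is convex and closed, and it has a unique element of least norm. The following key fact is proved in Appendix A.

**Lemma 2.2.** *If $h$ is bounded, the element of least norm in $\mathcal C$ belongs to $\mathcal K$.*

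*Proof of Theorem 2.1.* Minimizing pointwise in (2.2) gives

$$\Lambda(\psi):=\min_w\langle Z_w,\psi\rangle=\mathbb E\big[h(X)\min_J\psi(X_J)\big].\tag{2.5}$$

For $\psi\in\mathcal K$ the inner minimum is attained at $J_0$. Hence

$$\langle Z_w,\psi\rangle\ge\Lambda(\psi)=\langle Z_{\rm AK},\psi\rangle\qquad\text{for all }w\text{ and all }\psi\in\mathcal K.\tag{2.6}$$

Suppose first that $h$ is bounded, and let $g$ have least norm in $\mathcal C$. By convexity $\langle Z_w,g\rangle\ge\|g\|^2$ for all $w$, with equality when $Z_w=g$. Thus

$$\Lambda(g)=\|g\|^2.\tag{2.7}$$

By Lemma 2.2, (2.6) and (2.7), $g$ satisfies (2.4). So $Z_*=g\in\mathcal C$.

For general $h$, replacing $h$ by $h\wedge c$ moves each $Z_w$ by at most $\epsilon_c=N\|(h-c)^+\|_2$ in norm. Projection on $\mathcal K$ is non-expansive, so $Z_*$ lies within $2\epsilon_c$ of $\mathcal C$. Letting $c\to\infty$ gives $Z_*\in\mathcal C$.

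Now let $Z_{w^*}=Z_*$. By (2.2), the equality in (2.4) reads

$$\mathbb E\Big[h(X)\sum_Jw_J^*(X)\big(Z_*(X_J)-Z_*(X_{J_0})\big)\Big]=0.$$

All terms are non-negative, so

$$Z_*(X_J)=Z_*(X_{J_0})\quad\text{a.s. on }\{h(X)w_J^*(X)>0\}.\tag{2.8}$$

Together with (2.2), this gives $\langle Z_*,\chi(Z_*)\rangle=\langle Z_{\rm AK},\chi(Z_*)\rangle$ for bounded Borel $\chi$. In other words, $\mathbb E[Z_{\rm AK}\,|\,Z_*]=Z_*$. Since $\mathbb I(Z_*>t)\in\mathcal K$, (2.6) now yields

$$\mathbb E(Z_w-t)^+\ge\mathbb E[Z_w-t;\,Z_*>t]\ge\mathbb E[Z_{\rm AK}-t;\,Z_*>t]=\mathbb E(Z_*-t)^+.$$

Finally, (2.6) and (2.4) give $\langle Z_w-Z_*,Z_*\rangle\ge0$, which is the variance inequality. □

**Remark 2.3.** For a tail probability $z>0$, the AK rule is never exactly optimal. Indeed, $0\le Z_{\rm AK}(y)\le N\overline F(\max y)^k$, and the only element of $\mathcal K$ obeying these bounds is $0$. ♢

**Example 2.4.** Let $n=2$ and $h=\mathbb I(S_2>x)$, so that $Z_{\rm AK}=2\overline F(x-X_1)\wedge2\overline F(X_1)$. Then

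$$Z_*=2\overline F(x-X_1)\wedge c,$$

where $c\in[0,2\overline F(x/2)]$ is chosen to make the mean $z$. Such a $c$ exists because $Z_{\rm AK}\le2\overline F(x/2)$. To verify the formula, call its right side $g$. The difference $Z_{\rm AK}-g$ has mean zero and vanishes outside $\{g=c\}$. As a function of $X_1$, it is first non-negative and then non-positive. These facts imply (2.4).

For $\overline F(y)=\mathrm e^{-y}$ and $x\ge1$ one finds $c=2\mathrm e^{-(x+1)/2}$ and

$$\mathbb EZ_*^2=\frac8{\sqrt{\mathrm e}}\,\mathrm e^{-3x/2}-4\mathrm e^{-2x},\qquad\mathbb EZ_{\rm AK}^2=\frac{16}3\,\mathrm e^{-3x/2}-4\mathrm e^{-2x}.$$

Thus $\mathbb EZ_{\rm AK}^2/\mathbb EZ_*^2\to2\sqrt{\mathrm e}/3\approx1.10$.

For $\overline F(y)=(1+y)^{-1/2}$ and $x\ge0$ we have $z=2\sqrt{1+x}/(2+x)<2\overline F(x)$. Then $c=z$, and $Z_*$ has variance zero. ♢

## 3 The AK Estimator

In Example 2.4, finding $c$ is as hard as finding $z$. So $Z_*$ serves as a benchmark rather than an algorithm, and the practical question is how close $Z_{\rm AK}$ comes to it. The last case of the example rules out a universal bound on the ratio of variances. For moments there is one.

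**Theorem 3.1.** *For every rule $w$ and $m=1,2,\dots$,*

$$\mathbb EZ_{\rm AK}^m\le\frac{(mk)!}{(k!)^m}\,\mathbb EZ_w^m.\tag{3.1}$$

*In particular $\mathbb EZ_{\rm AK}^2\le\binom{2k}k\mathbb EZ_w^2$. If $k=1$, then also $Z_{\rm AK}\le_{\rm cx}VZ_w$, where $V$ is standard exponential and independent of $Z_w$.*

*Proof.* By Theorem 2.1 it suffices to treat $Z_w=Z_*$. Take $F$ uniform. With $U_1,\dots,U_k$ i.i.d. uniform,

$$q(y)=\mathbb Eh\big(y,\,1-(1-\max y)U_1,\dots,1-(1-\max y)U_k\big),$$

so $q$ is symmetric and increasing. Hence so is $\widetilde h(X)=q(X_{J_0})$. It is square integrable, being the conditional expectation of $h(X)$ given the $d$ smallest order statistics. (For $k=1$ this is the estimator of Asmussen & Binswanger, 1997.) By (2.3), $h$ and $\widetilde h$ have the same $Z_{\rm AK}$ and therefore the same $Z_*$. We may thus assume $h(X)=q(X_{J_0})$, and we let $w^*$ be the rule that Theorem 2.1 provides for this payoff.

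The ratio $B=(1-M_n)/(1-\max X_{J_0})$ is independent of $X_{J_0}$ and is distributed as $\min_{i\le k}U_i$. For every $J$,

$$Z_{\rm AK}(X_J)\ge N(1-M_n)^kq(X_{J_0})=B^kZ_{\rm AK}(X_{J_0}).\tag{3.2}$$

Let $\phi\ge0$ be increasing and $\chi\ge0$ Borel. We use (2.2) for $w^*$, then (2.8) and (3.2), and then (2.2) for the AK rule:

$$\begin{aligned}
\mathbb E\big[Z_*\chi(Z_*)\phi(Z_{\rm AK})\big]
&=\mathbb E\Big[h(X)\sum_Jw_J^*(X)\,\chi\big(Z_*(X_J)\big)\,\phi\big(Z_{\rm AK}(X_J)\big)\Big]\\
&\ge\mathbb E\Big[q(X_{J_0})\,\chi\big(Z_*(X_{J_0})\big)\,\phi\big(B^kZ_{\rm AK}(X_{J_0})\big)\Big]\\
&=\mathbb E\big[Z_{\rm AK}\,\chi(Z_*)\,\phi(B^kZ_{\rm AK})\big].
\end{aligned}$$

In the last line, and from now on, $B$ is taken independent of $Y$. Since $\chi$ is arbitrary,

$$\mathbb E\big[Z_{\rm AK}\,\phi(B^kZ_{\rm AK})\,\big|\,Z_*\big]\le Z_*\,\mathbb E\big[\phi(Z_{\rm AK})\,\big|\,Z_*\big].\tag{3.3}$$

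Take $\phi(t)=t^j$ and note that $\mathbb EB^{jk}=1/\binom{(j+1)k}k$. This gives

$$\mathbb E[Z_{\rm AK}^{j+1}\,|\,Z_*]\le\binom{(j+1)k}kZ_*\,\mathbb E[Z_{\rm AK}^j\,|\,Z_*].$$

Iterating over $j=0,\dots,m-1$ and taking expectations proves (3.1).

For $k=1$, $B$ is uniform. Put $G(t)=\mathbb E[(Z_{\rm AK}-t)^+\,|\,Z_*]$. With $\phi=\mathbb I(\cdot>t)$, (3.3) becomes

$$G(t)\le Z_*\,\mathbb P(Z_{\rm AK}>t\,|\,Z_*)=-Z_*G'(t+).$$

Almost surely this holds for all rational $t\ge0$, and by right continuity for all $t\ge0$. It is the "new better than used in expectation" property of reliability theory (Barlow & Proschan, 1975), and we finish by the standard argument for that class. Since $G(0)=Z_*$, integration gives $G(t)\le Z_*\mathrm e^{-t/Z_*}=\mathbb E[(VZ_*-t)^+\,|\,Z_*]$, both sides being zero when $Z_*=0$. Hence $Z_{\rm AK}\le_{\rm cx}VZ_*$. □

So if any family of rules has bounded relative error, or is logarithmically efficient, the AK rule has the same property. For $k=1$ the optimum can be given explicitly up to a factor 2.

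**Corollary 3.2.** *For $k=1$ and $h=\mathbb I(S_n>x)$,*

$$n\,\mathbb E\big[\overline F(M_n);\,S_n>x\big]\le\min_w\mathbb EZ_w^2\le\mathbb EZ_{\rm AK}^2=2n\,\mathbb E\big[\overline F(M_n);\,S_n>x\big].$$

*Proof.* Put $L=Z_{\rm AK}/n$. Up to a null set, $\{S_n>x,\,M_n=X_n\}=\{\overline F(X_n)<L\}$. Since $\overline F(X_n)$ is uniform and independent of $L$, symmetry gives $\mathbb E[\overline F(M_n);S_n>x]=n\,\mathbb EL^2/2$. Now apply Theorem 3.1. □

Restricting to the event that all summands exceed $x/n$ gives $\mathbb EZ_w^2\ge\frac n{n+1}\overline F(x/n)^{n+1}$. In particular, no rule improves the normal exponent $3/8$ quoted in the Introduction.

The constants in (3.1) cannot be lowered, even for arbitrarily rare events.

**Proposition 3.3.** *Let $F$ be uniform on $(0,1)$ and $h=\mathbb I(S_n>x)$. For fixed $k$ and $m$,*

$$\frac{\mathbb EZ_{\rm AK}^m}{\mathbb EZ_*^m}\to\frac{(mk)!}{(k!)^m}\qquad\text{as }n\to\infty,\text{ uniformly in }x\in[n-1,n).$$

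When the relative error vanishes, a bound on second moments says little about variances. In standard cases of this kind, Theorem 2.1 shows that the AK rule loses nothing to first order.

**Proposition 3.4.** *Let $k=1$, $h=\mathbb I(S_n>x)$ and $x\to\infty$. Assume that $F$ has finite variance and a density with $f(x-y)/f(x)\to1$ locally uniformly in $y$, and that*

$$\mathbb V{\rm ar}\,Z_{\rm AK}\sim n^2f(x)^2\,\mathbb V{\rm ar}\,S_{n-1}.\tag{3.4}$$

*Then $\min_w\mathbb V{\rm ar}\,Z_w\sim\mathbb V{\rm ar}\,Z_{\rm AK}$.*

Asmussen & Kortschak (2012, 2015) prove (3.4) in particular for Pareto tails of index $\alpha>2$ and for Weibull tails with $\beta<\log(3/2)/\log2$. Both propositions are proved in Appendix B.

## 4 Weibull Tails

Theorem 3.1 reduces the efficiency of a whole class to that of one estimator. We carry out the calculation for the Weibull family, which runs from heavy to light tails.

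**Theorem 4.1.** *Let $\overline F(y)=\mathrm e^{-y^\beta}$ and $h=\mathbb I(S_n>x)$. Fix $1\le k<n$ and let $x\to\infty$.*

*(a) If $0<\beta<1$, then*

$$\min_w\mathbb EZ_w^2\asymp\mathbb EZ_{\rm AK}^2\asymp z^\gamma,\qquad\gamma=2\wedge\min_{k<j\le n}\frac{j+k}{j^\beta}.$$

*(b) If $\beta\ge1$, then both second moments are $z^{1+k/n+\mathrm o(1)}$.*

*Consequently $Z_{\rm AK}$ has bounded relative error for $\beta\le\beta_{n,k}$, whereas for $\beta>\beta_{n,k}$ no family of rules is logarithmically efficient.*

The proof is in Appendix B. The term with index $j$ comes from samples in which $j$ summands share the level $x$ equally. The $j-k$ simulated ones are counted once in the second moment, and the $k$ integrated ones twice.

For $k=1$ the minimum in (1.2) is at $j=2$, because $s\mapsto\log((\mathrm e^s+1)/2)$ is convex and vanishes at $0$. This recovers the known number $0.585$, now as a limit for all rules. For larger $k$ the minimum need not be at $j=k+1$. For instance, with $k=2$ and $n\ge7$ it is at $j=7$. Table 1 gives some values.

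**Table 1:** The threshold $\beta_{n,k}$

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $n=5$ | 0.585 | 0.778 | 0.861 | 0.935 |
| $n=10$ | 0.585 | 0.773 | 0.813 | 0.845 |
| $n=25$ | 0.585 | 0.773 | 0.811 | 0.829 |

**Remark 4.2.** Going from $k=1$ to $k=2$ costs a one-dimensional quadrature per replication and widens the range considerably. Shapes close to 1 are expensive, however. Taking $j=2k$ shows that logarithmic efficiency for $\beta<1$ requires either $k>n/2$ or $2k\ge(4/3)^{1/(1-\beta)}$. ♢

## 5 Averaging, Dependence and Different Marginals

Section 5 of Asmussen (2017) simulates all $n$ summands and averages over the one to be integrated out. The analogue for a general rule is $\overline Z_w=\sum_JZ_{w,J}(X_J)$. Its terms are non-negative, so

$$\mathbb E\overline Z_w^{\,2}\ge\sum_J\|Z_{w,J}\|^2\ge\frac1N\,\mathbb EZ_w^2.$$

Hence the lower bounds in Theorem 4.1 also hold for averaged estimators.

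Next let $h=\mathbb I(S_n>x)$, and suppose that the $X_i$ are i.i.d. with a continuous c.d.f. given a simulated variable $\Theta$. This covers Archimedean copulas in the Marshall–Olkin form used in Section 7 of Asmussen (2017). Let the rules depend on $\Theta$, and include $\Theta$ in the conditioning in (2.1). Then (3.1) holds given $\Theta$, and hence unconditionally.

For different marginals a weaker bound survives. The summand to integrate out is then the one lying furthest in its own tail.

**Proposition 5.1.** *Let the $X_i$ be independent with continuous c.d.f.'s $F_i$, and put*

$$L_i=\overline F_i(x-S_n+X_i)\wedge\min_{j\ne i}\overline F_j(X_j).$$

*Then $\sum_iL_i$ is unbiased for $\mathbb P(S_n>x)$. If $w_i\ge0$, $\sum_iw_i=1$ and $Z_i=\mathbb E[w_i(X)\mathbb I(S_n>x)\,|\,X_j,\,j\ne i]$, then*

$$\sum_i\mathbb EL_i^2\le4\sum_i\mathbb EZ_i^2.$$

*Proof.* Put $u_i=\overline F_i(X_i)$, $u=\min_iu_i$ and $A=\{S_n>x\}$. Up to null sets, the events $\{u_i<L_i\}=A\cap\{u_i=u\}$ partition $A$. Each $u_i$ is uniform and independent of $L_i$. Hence $\sum\mathbb EL_i=\mathbb P(A)$ and $\sum\mathbb EL_i^2=2\,\mathbb E[u;A]$. On $A$ we have $L_i\ge u$ for all $i$, so

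$$\sum_i\mathbb E[Z_iL_i]=\mathbb E\Big[\sum_iw_iL_i;\,A\Big]\ge\frac12\sum_i\mathbb EL_i^2.$$

The Cauchy–Schwarz inequality completes the proof. □

## 6 Concluding remarks

For tails of i.i.d. continuous sums, replacing the AK rule by another rule with $k=1$ can at most halve the second moment. Where $Z_{\rm AK}$ is inefficient, one must integrate out more summands or use a different technique. Two questions are left open.

1. We have not found the best constant for fixed $n$. For $k=1$, the payoff $h=1$ shows that it lies between $2n/(n+1)$ and $2$.
2. Monotonicity of $h$ is essential in our proofs, so they do not cover density estimation.

## A Monotonicity of the optimal estimator

*Proof of Lemma 2.2.* Take $F$ uniform and $h\le c$, and let $g=Z_w$ have least norm in $\mathcal C$.

*Step 1: symmetry.* For a permutation $\sigma$ write $X_\sigma=(X_{\sigma(1)},\dots,X_{\sigma(n)})$, and define a rule by

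$$w'_J(X)=\frac1{n!}\sum_\sigma w_{\sigma^{-1}J}(X_\sigma).$$

Then $w'_J(X_\tau)=w'_{\tau J}(X)$ for every permutation $\tau$, so $Z_{w'}$ is symmetric. By (2.2) and exchangeability, $\langle Z_{w'},\psi\rangle=\langle g,\psi\rangle$ for all symmetric $\psi$. Thus $Z_{w'}$ is the orthogonal projection of $g$ on the symmetric functions, and minimality forces $g=Z_{w'}$. Fix a symmetric Borel version with $0\le g\le Nc$.

*Step 2: a stability inequality.* Identity (2.7) used only the minimality of $g$, and (2.5) gives $\Lambda(\psi)\le\langle g,\psi\rangle$. Hence, whenever $\|\psi\|=\|g\|$,

$$\|\psi-g\|^2=2\|g\|^2-2\langle g,\psi\rangle\le2\big(\Lambda(g)-\Lambda(\psi)\big).\tag{A.1}$$

*Step 3: shifting.* Fix $\delta\in(0,1)$ and an open interval $I\subset(0,1-\delta)$ of length $\epsilon\le\delta$. Put $K=I\cup(I+\delta)$. In any dimension, the points with exactly one coordinate in $K$ come in pairs $y^-,y^+$. That coordinate is some $v\in I$ in $y^-$ and is $v+\delta$ in $y^+$, and the other coordinates agree. The map $y^-\mapsto y^+$ preserves Lebesgue measure. On such pairs in $(0,1)^d$ set

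$$\psi(y^-)=g(y^-)\wedge g(y^+),\qquad\psi(y^+)=g(y^-)\vee g(y^+),\tag{A.2}$$

and set $\psi=g$ elsewhere. Then $\|\psi\|=\|g\|$.

For $\xi\in(0,1)^n$ put $G(\xi)=\min_Jg(\xi_J)$ and $\Psi(\xi)=\min_J\psi(\xi_J)$. These agree if no coordinate of $\xi$ is in $K$. For a pair $\xi^-,\xi^+$, (A.2) holds with $y^\pm=\xi_J^\pm$ for every $J$, trivially so if $J$ omits the special coordinate. Therefore

$$\Psi(\xi^-)=G(\xi^-)\wedge G(\xi^+),\qquad\Psi(\xi^+)\ge G(\xi^-)\vee G(\xi^+).$$

Since $0\le h(\xi^-)\le h(\xi^+)$, it follows that

$$h(\xi^-)\Psi(\xi^-)+h(\xi^+)\Psi(\xi^+)\ge h(\xi^-)G(\xi^-)+h(\xi^+)G(\xi^+).$$

The remaining points have at least two coordinates in $K$, and their measure is at most $\binom n2(2\epsilon)^2$. So $\Lambda(g)-\Lambda(\psi)\le C\epsilon^2$, where $C$ denotes constants depending only on $n$ and $c$.

*Step 4: conclusion.* Put $D(v,y)=\big(g(v,y)-g(v+\delta,y)\big)^+$ for $y\in(0,1)^{d-1}$. If $v\in I$ and $y$ has no coordinate in $K$, then $D(v,y)=|\psi-g|(v,y)$. The rest of $I\times(0,1)^{d-1}$ has measure at most $2d\epsilon^2$. By (A.1) and Step 3,

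$$\int_I\int_{(0,1)^{d-1}}D(v,y)^2\,\mathrm dy\,\mathrm dv\le C\epsilon^2.$$

Split $(0,1-\delta)$ into intervals of equal length $\epsilon$ and add. The total is at most $C\epsilon$, and $\epsilon$ can be arbitrarily small. Hence $D=0$ a.e., for each $\delta$.

By symmetry the same holds in every coordinate. Averaging $g$ over the dyadic cubes of side $2^{-r}$ therefore gives a symmetric increasing step function. These functions converge to $g$ in $L^2$ as $r\to\infty$, so $g\in\mathcal K$. □

## B Technical proofs

*Proof of Proposition 3.3.* Put $\epsilon=n-x\in(0,1]$ and $u_i=1-X_i$. Let $u_{(1)}<\dots<u_{(d)}$ be the ordered values of $u_1,\dots,u_d$, and put $\rho=\epsilon-\sum_{i\le d}u_i$ and $A=\{\rho>0\}$.

Fix $\ell\ge1$ and take $d\ge\ell$. Let $w$ integrate out a uniformly chosen $k$-subset of the $\ell+k-1$ largest summands. The last $k$ summands form such a subset exactly when their $u$-values are all below $u_{(\ell)}$. Hence

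$$Z_w\le N\binom{\ell+k-1}k^{-1}u_{(\ell)}^k\,\mathbb I(A),\qquad Z_{\rm AK}\ge N\big(u_{(1)}\wedge(\rho/k)\big)^k\,\mathbb I(A).$$

Given $A$, the vector $(u_1,\dots,u_d,\rho)/\epsilon$ is distributed as $(V_1,\dots,V_{d+1})/T$. Here the $V_i$ are i.i.d. standard exponential, and their sum $T$ is independent of the ratios. This law does not involve $\epsilon$.

Put $r=mk$. Given $A$, the variable $d^2\big(u_{(1)}\wedge(\rho/k)\big)/\epsilon$ converges in distribution to a standard exponential. By Fatou's lemma, the lower limit of its $r$th moment is at least $r!$.

The $\ell$th smallest value $V_{(\ell)}$ among $V_1,\dots,V_d$ is stochastically bounded by a gamma$(\ell,1)$ variable divided by $d-\ell+1$. Also $\mathbb ET^r\ge d^r$. So

$$\mathbb E\big[(d^2u_{(\ell)}/\epsilon)^r\,\big|\,A\big]=\frac{d^{2r}\,\mathbb EV_{(\ell)}^r}{\mathbb ET^r}\le\Big(\frac d{d-\ell+1}\Big)^r\frac{\Gamma(\ell+r)}{\Gamma(\ell)}.$$

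Since $\mathbb EZ_*^m\le\mathbb EZ_w^m$, we get

$$\liminf_{n\to\infty}\ \inf_x\frac{\mathbb EZ_{\rm AK}^m}{\mathbb EZ_*^m}\ge r!\,\binom{\ell+k-1}k^m\frac{\Gamma(\ell)}{\Gamma(\ell+r)}.$$

The right side tends to $r!/(k!)^m$ as $\ell\to\infty$. The matching upper bound is (3.1). □

*Proof of Proposition 3.4.* Put $W_x=\big(Z_{\rm AK}-n\overline F(x)\big)/\big(nf(x)\big)$. For fixed $Y$ and large $x$ we have $Z_{\rm AK}=n\overline F(x-S_{n-1})$, so $W_x\to S_{n-1}$ a.s. Let primes refer to an independent copy of $Y$. Then $W_x-W_x'\to S_{n-1}-S_{n-1}'$ a.s., and by (3.4) the second moments converge. The convergence therefore holds in $L^2$, which means that $\mathbb V{\rm ar}(W_x-S_{n-1})\to0$.

The function $a+nf(x)S_{n-1}$ lies in $\mathcal K$ for every constant $a$. Using $\mathbb E[Z_{\rm AK}\,|\,Z_*]=Z_*$ and the definition of $Z_*$ as a projection,

$$\mathbb V{\rm ar}\,Z_{\rm AK}-\mathbb V{\rm ar}\,Z_*=\|Z_{\rm AK}-Z_*\|^2\le n^2f(x)^2\,\mathbb V{\rm ar}(W_x-S_{n-1})=\mathrm o(\mathbb V{\rm ar}\,Z_{\rm AK}).\qquad□$$

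*Proof of Theorem 4.1.* Let $t_1>\dots>t_n$ be the ordered values of the standard exponentials $X_i^\beta$, and put $t_{n+1}=0$. By Rényi's representation, the spacings $s_j=t_j-t_{j+1}$ are independent and exponential with rates $j$. Let $\mathcal G=\sigma(s_{k+1},\dots,s_n)$ and $Q=q(X_{J_0})=\mathbb P(S_n>x\,|\,\mathcal G)$. By (2.2) and (2.3),

$$\mathbb EZ_{\rm AK}^2=\mathbb E\big[h(X)Z_{\rm AK}(X_{J_0})\big]=N\,\mathbb E\big[\mathrm e^{-k(s_{k+1}+\dots+s_n)}Q^2\big]=C_0\,\widetilde{\mathbb E}Q^2.$$

Here $C_0>0$ depends only on $n$ and $k$. Under $\widetilde{\mathbb P}$ the spacings remain independent exponentials, with rate $j$ for $j\le k$ and rate $j+k$ for $j>k$. By Theorem 3.1 it suffices to estimate $\widetilde{\mathbb E}Q^2$. Below, $C$ denotes constants independent of $x$.

*(a)* Put $T=x^\beta$ and $p=1/\beta>1$. By subexponentiality, $z\sim n\mathrm e^{-T}$. Let $e_j\in\mathbb R^n$ have its first $j$ entries equal to $j^{-\beta}$ and the others zero, and put $a_j=j^\beta s_j$. Then

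$$\|e_j\|_p=1,\qquad S_n^\beta=\|(t_1,\dots,t_n)\|_p=\Big\|\sum_ja_je_j\Big\|_p.$$

Under $\widetilde{\mathbb P}$, the rate of $a_j$ is

$$j^{1-\beta}\ge\gamma/2\quad(j\le k),\qquad(j+k)j^{-\beta}\ge\gamma\quad(j>k).\tag{B.1}$$

For the lower bound, note that $S_n^\beta\ge a_j$ for all $j$. So $Q\ge\mathbb P(a_1>T)=\mathrm e^{-T}$, and $Q=1$ on $\{a_j>T\}$ for each $j>k$. Hence $\widetilde{\mathbb E}Q^2\ge\mathrm e^{-\gamma T}$.

For the upper bound, strict convexity of the norm gives $\eta\in(0,1)$ with $\|e_i+e_l\|_p\le2-\eta$ for all $i\ne l$. If $a_i$ is the largest coefficient and $a_l$ the second largest, the triangle inequality yields

$$S_n^\beta\le\sum_ja_j-\eta a_l\le a_i+\theta R_i,\qquad R_i=\sum_{j\ne i}a_j,\quad\theta=1-\eta/n<1.$$

Therefore $Q\le\sum_iQ_i$, where $Q_i=\mathbb P(a_i+\theta R_i>T\,|\,\mathcal G)$. We show that $\widetilde{\mathbb E}Q_i^2\le C\mathrm e^{-\gamma T}$ for each $i$. All exponential moments used are finite by (B.1), because $\theta<1$.

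For $i\le k$ we have $\mathbb P(a_i>u)\le\mathrm e^{-\gamma u/2}$ for all real $u$. Integrating out $a_i$ and then the other $a_j$ with $j\le k$ gives

$$Q_i\le C\mathrm e^{-\gamma T/2}\exp\Big\{\frac{\gamma\theta}2\sum_{j>k}a_j\Big\}.$$

Squaring and applying $\widetilde{\mathbb E}$ gives the bound.

For $i>k$, let $H=a_1+\dots+a_k$ and let $H'$ be an independent copy of $H$. Using $\widetilde{\mathbb P}(a_i>u)\le\mathrm e^{-\gamma u}$ and $H\wedge H'\le(H+H')/2$,

$$\begin{aligned}
\widetilde{\mathbb E}Q_i^2&=\widetilde{\mathbb P}\big(a_i+\theta(R_i-H)+\theta(H\wedge H')>T\big)\\
&\le\mathrm e^{-\gamma T}\,\widetilde{\mathbb E}\mathrm e^{\gamma\theta(R_i-H)}\,\big(\mathbb E\mathrm e^{\gamma\theta H/2}\big)^2=C\mathrm e^{-\gamma T}.
\end{aligned}$$

This proves (a).

*(b)* Put $T=n^{1-\beta}x^\beta$ and $b_j=js_j$, so that $\sum_jb_j=\sum_iX_i^\beta$. The event $b_n>T$ says that all summands exceed $x/n$. With Jensen's inequality this gives

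$$\{b_n>T\}\subseteq\{S_n>x\}\subseteq\Big\{\sum_jb_j>T\Big\}.$$

Under $\mathbb P$ the $b_j$ are independent standard exponentials, so $\log z\sim-T$. Under $\widetilde{\mathbb P}$, $b_j$ has rate $1+k/j\ge1+k/n$ for $j>k$. The first inclusion gives $\widetilde{\mathbb E}Q^2\ge\mathrm e^{-(1+k/n)T}$. For $0<\lambda<1+k/n$ we have $\lambda/2<1$, so the second inclusion and Markov's inequality give

$$Q\le C\mathrm e^{-\lambda T/2}\exp\Big\{\frac\lambda2\sum_{j>k}b_j\Big\},\qquad\widetilde{\mathbb E}Q^2\le C\mathrm e^{-\lambda T}.$$

This proves (b). The last assertion follows because $\beta_{n,k}<1$, $1+k/n<2$, and $\gamma=2$ exactly when $\beta\le\beta_{n,k}$. □
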